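# The Bit Complexity of Near-Optimal Regret in Federated Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider federated multi-armed bandits in which $N$ agents with heterogeneous rewards communicate over a connected graph. Zhang et al. (NeurIPS 2025) obtained order-optimal regret with $O(\sum_i \sqrt{N\log T}/\Delta_i)$ bits and asked for a communication lower bound. For every $\eta\in(0,1]$, we give an anytime algorithm whose regret is asymptotically within a factor $1+\eta$ of the Lai–Robbins benchmark at every agent. Its expected communication over an infinite horizon is
$$(1+o(1))\,(N-1)\sum_{i:\Delta_i>0}\log_2\frac1{\eta\Delta_i}\quad\text{bits}.$$
Among algorithms that do not hide information in the timing or routing of messages, the coefficients of both $\log_2(1/\Delta_i)$ and $\log_2(1/\eta)$ are optimal on every connected graph. On trees, the formula is sharp in the joint limit as well. We also show that such algorithms cannot attain the exact Lai–Robbins constant with bounded communication, although any diverging budget suffices when the horizon is known.

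## 1 Introduction

In a federated multi-armed bandit (FMAB), several agents face the same arms but draw rewards from different distributions. The value of an arm is the average of its local means, so no agent can find the best arm alone. An algorithm is judged by the regret of the group, the regret of each agent, and the number of bits exchanged.

Zhang et al. [2025b] studied these three quantities together. Their algorithm EpoInc-SE has individual regret $O(\sum_i N^{-1}\Delta_i^{-1}\log T)$ and sends $O(\sum_i\sqrt N\Delta_i^{-1}\sqrt{\log T})$ bits. Their Remark 2 leaves the communication lower bound open. We improve both guarantees and prove lower bounds that match the new one.

Table 1: Heterogeneous FMAB with $\frac12$-sub-Gaussian rewards (leading terms).

| Algorithm | Needs $T$ | Largest individual regret | Bits |
|---|---|---|---|
| EpoInc-SE [Zhang et al., 2025b] | yes | $16\sum_i\frac{\ln T}{N\Delta_i}$ | $O(\sum_i\sqrt{N\ln T}/\Delta_i)$ |
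| SAM (this paper) | no | $\frac{1+\eta}2\sum_i\frac{\ln T}{N\Delta_i}$ | $(N-1)\sum_i\log_2\frac1{\eta\Delta_i}$ |
| Lower bounds | | $\frac12\sum_i\frac{\ln T}{N\Delta_i}$ (known) | both coefficients sharp (Theorem 3) |

**Related Works.** The model goes back to Shi and Shen [2021] and, on graphs, to Zhu et al. [2021]. Zhang et al. [2025a] obtained near-optimal regret without a server, and Hu et al. [2026] treated stochastic and adversarial rewards simultaneously.

Réda et al. [2022] proved a regret lower bound for a more general model with a server. It involves a harmonic constraint on the sample counts, which also drives our analysis. Shidani and Vakili [2024] matched that bound up to a constant factor, with a known horizon and $2+o(1)$ expected rounds of real-valued messages. For homogeneous rewards, Wang et al. [2020] and Yang et al. [2023] achieved a number of messages independent of $T$, and Salgia and Zhao [2023] studied bits under a minimax criterion. We know of no earlier lower bound for heterogeneous FMAB that relates the number of bits to the gaps or to the leading regret constant.

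Several of our tools are borrowed:

- Progressive refinement of shared estimates appears in Salgia and Zhao [2023] and Zhang et al. [2025b].
- Estimating a gap before paying for its verification appears in Jin et al. [2021] and Shidani and Vakili [2024].
- Staying silent while local tests pass is the principle of distributed monitoring [Sharfman et al., 2006; Yang et al., 2023]. It is related to zero-rate testing [Shalaby and Papamarcou, 1992].
- Randomized rounding and the transmission of residues are standard in distributed mean estimation [Suresh et al., 2017; Davies et al., 2021].
- Our lower bounds use the rectangle property of protocols [Kushilevitz and Nisan, 1997], the change of measure of Lai and Robbins [1985], and per-receiver information accounting in the style of Kerenidis et al. [2019]. The related task of delivering a sum to every node is studied by Zhou and Sun [2026].

**Contribution.**

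(1) *Regret.* The algorithm SAM (Settle And Monitor) comes within any factor $1+\eta$ of the optimal leading constant, at every agent and without knowing $T$ (Theorem 1).

(2) *Communication.* Its expected number of bits is independent of $T$ and logarithmic in $1/\Delta_i$ and $1/\eta$ (Theorem 2).

(3) *Lower bounds.* Both logarithms are necessary, with the same coefficients (Theorem 3). Exact asymptotic optimality requires unbounded communication (Corollary 1).

Section 2 fixes the model, Section 3 describes the algorithm, Section 4 states the results, and Section 5 concludes. Complete proofs are in the appendices.

## 2 Problem Formulation

We write $\log$ for $\log_2$ and $\ln$ for the natural logarithm.

**Communication Model.** There are $N\ge2$ agents on a known connected undirected graph of diameter $D$. In each time slot an agent may send a binary string to each neighbor, who can use it from the next slot on. Agents may use private randomness. There is no shared randomness.

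**System Model.** There are $K\ge2$ arms, and every agent pulls one arm per slot. The rewards of arm $i$ at agent $j$ are i.i.d. and $\sigma$-sub-Gaussian, with unknown mean $\mu_{i,j}\in[0,1]$ and known $\sigma>0$. All rewards are independent. The global mean is $\mu_i=\frac1N\sum_j\mu_{i,j}$, and the best arm $i^*$ is assumed unique. Let $\Delta_i=\mu_{i^*}-\mu_i$ and $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$. An instance is *Gaussian* if its rewards are $\mathcal N(\mu_{i,j},\sigma^2)$.

**Individual and group regret.** Let $\tau_{i,j}(T)$ count the pulls of arm $i$ by agent $j$ up to time $T$. The individual regret is $R_j(T)=\sum_i\Delta_i\tau_{i,j}(T)$, and the group regret is $R(T)=\sum_jR_j(T)$.

An algorithm, which may depend on $T$, is *$\eta$-optimal* if on every Gaussian instance
$$\limsup_{T\to\infty}\frac{\sum_j\mathbb E\,\tau_{i,j}(T)}{\ln T}\le(1+\eta)\frac{2\sigma^2}{\Delta_i^2}\qquad\text{for all }i\neq i^*.\tag{1}$$
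Here $2\sigma^2/\Delta_i^2$ is the Lai–Robbins constant. Away from the boundary of the parameter space, it cannot be improved even with unlimited communication [Lai and Robbins, 1985; Réda et al., 2022].

**Communication cost.** $C(T)$ is the number of bits sent up to time $T$, summed over all links, and $C(\infty)=\lim_TC(T)$ for an anytime algorithm.

A lower bound needs a convention about side channels, because a single bit sent in one of $2^b$ agreed slots conveys $b$ bits. The *transcript* on a set $F$ of directed links lists the slot, link and content of each message on $F$ up to time $T$. An algorithm is *self-describing* if, for every $T$ and $F$, this transcript is a fixed function of the concatenation of those messages. The concatenation is chronological, with ties broken by a fixed order of links.

Protocols with a fixed schedule and self-delimiting messages have this property. Any other protocol acquires it by paying for headers. Our upper bounds count all header bits, and our lower bounds concern self-describing algorithms.

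## 3 SAM: A Bit-Optimal Algorithm Design

### 3.1 Key Ideas and Algorithm Structure

The first idea is to communicate only at a confidence level independent of $T$. The agents settle on a leading arm and on exploration rates. Each agent then checks that its own estimates remain consistent. If the leader is wrong, the probability that *all* agents stay silent until time $t$ decays faster than $1/t$.

The second idea is that the rates may be coarse. Agent $j$ explores arm $i$ at a rate proportional to $y_{i,j}^{-2}$, where $y_{i,j}$ approximates the gap. We make these numbers unbiased and preserve their average exactly, so first-order errors cancel. Relative precision $\sqrt\eta$ then suffices. Collecting a gap at this precision costs $\log\frac1{\sqrt\eta\Delta_i}$ bits per link, and returning it costs $\log\frac1{\sqrt\eta}$.

> **Algorithm 1: SAM.** Run the following *attempt*.
> 1. Retire arms in stages until a single leader $\ell$ remains (Section 3.3).
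> 2. Assign the numbers $y_{i,j}$ (Section 3.4).
> 3. Monitor in silence, indefinitely (Section 3.5).
>
> Whenever a test fails, raise an alarm, discard all data and start a new attempt.

### 3.2 Communication on a Spanning Tree

Fix a rooted spanning tree. Let $\mathcal T_v$ be the subtree at $v$, let $N_v=|\mathcal T_v|$, and put
$$h=\Big\lceil 3+\frac1{N-1}\sum_{v\ne\text{root}}\log N_v\Big\rceil .$$
A breadth-first tree has $\sum_{v\neq\text{root}}N_v\le(N-1)D$, so $h\le4+\log D$ by Jensen's inequality. We use such a tree. The parameters are
$$\rho=\frac{\sqrt\eta}{32},\quad \epsilon_s=2^{-hs(s+1)/2},\quad \alpha_s=\rho\epsilon_s,\quad M_s=\frac{NK}{\alpha_s},\quad \delta_s=M_{s+1}^{-8}.$$
Let $\nu(\alpha,\delta)=\lceil2\sigma^2\alpha^{-2}\ln(2NK/\delta)\rceil$. With at least this many samples each, all $NK$ empirical means are within $\alpha$ of their expectations with probability at least $1-\delta$.

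**Summation.** Suppose each agent holds an integer $q_j$. Suppose also that the parent of each $v$ can predict $Q_v=\sum_{j\in\mathcal T_v}q_j$ to within $BN_v$, for an integer $B\geq1$. In $\mathrm{Sum}(B)$, proceeding from the leaves, each non-root $v$ sends $Q_v\bmod(2BN_v+1)$, and its parent recovers $Q_v$ exactly. This costs at most $(N-1)(\log B+h)$ bits.

A pass up or down the tree takes $N-1$ slots, one link per slot in a fixed order. The data for all arms travel in one message, which starts with the flag bit $0$.

**Alarms.** Every test is followed by a window of $N$ slots. An agent that fails the test, or first hears an alarm, sends an alarm to all its tree neighbors in the next slot of the window. An alarm starts with the flag bit $1$. It then gives, in a prefix-free code, the current stage and epoch numbers, its slot within the window, and its link. If no test fails, the window is silent.

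During passes and windows, agents pull $\ell$ if it is known and any arm otherwise. They discard these rewards.

### 3.3 Arm Elimination Policy

Start with $\mathcal S_1=\{1,\dots,K\}$. Stage $s=1,2,\dots$ has four steps.

1. Every agent $j$ pulls every arm $i$, active or not, $\nu(\alpha_s,\delta_s)$ times. Let $\hat\mu^s_{i,j}$ be the mean of these rewards, clipped to $[0,1]$.
2. If $s\ge2$, agent $j$ tests that $|\hat\mu^s_{i,j}-\hat\mu^{s-1}_{i,j}|\le\alpha_s+\alpha_{s-1}$ for all $i$.
3. Let $i_0=\min\mathcal S_s$. For each $i\in\mathcal S_s\setminus\{i_0\}$, let $q_{i,j}$ be an integer nearest to $(\hat\mu^s_{i,j}-\hat\mu^s_{i_0,j})/\epsilon_s$, and run $\mathrm{Sum}(2^{hs+1})$. The root sets $\tilde\mu^s_i=\frac{\epsilon_s}N\sum_jq_{i,j}$ and $\tilde\mu^s_{i_0}=0$.
4. The root *retires* every $i\in\mathcal S_s$ with $\max_{i'\in\mathcal S_s}\tilde\mu^s_{i'}-\tilde\mu^s_i\ge\epsilon_s/\rho$. It sends the set $\mathcal S_{s+1}$ of remaining arms down the tree, using $|\mathcal S_s|$ bits. Each agent repeats these bits after the flag of its next regular upward message.

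The stages stop when one arm $\ell$ remains. Let $S$ be the last stage begun in the attempt, and let $s(i)$ be the stage in which arm $i$ is retired.

### 3.4 Rate Assignment

For each $i\ne\ell$, put $\epsilon=\epsilon_{s(i)}$ and $\hat x_j=\hat\mu^S_{\ell,j}-\hat\mu^S_{i,j}$. Agent $j$ rounds $\hat x_j/\epsilon$ randomly to an adjacent integer $q_j$ with mean $\hat x_j/\epsilon$. The agents run $\mathrm{Sum}(3)$, and the root writes $\sum_jq_j=Ng+r$ with $0\le r<N$.

The root sends $g$ down the tree, using $\lceil\log(1/\rho)\rceil+hs(i)+1$ bits per link. In the same pass it distributes $r$ tokens. An agent holding $r'$ tokens for its subtree picks a uniformly random $r'$-element subset of that subtree. It keeps a token if it belongs to the subset, and tells each child how many chosen elements lie in the child's subtree.

Let $\chi_j\in\{0,1\}$ indicate that agent $j$ keeps a token. Agent $j$ sets
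$$y_{i,j}=\hat x_j-\epsilon q_j+\epsilon(g+\chi_j).\tag{2}$$
For the leader it sets $y_{\ell,j}=\epsilon_S$.

### 3.5 Silent Monitoring

Let $\kappa=1+\eta/2$. For $k\ge0$ let $\beta_k=\alpha_S/(1+\lceil\log(k+1)\rceil)^2$, and for $k\ge1$ let
$$n_{i,j}(k)=\Big\lceil\frac{2\sigma^2\kappa k}{Ny_{i,j}^2}\Big\rceil+\nu\big(\beta_k,\ \delta_S(k+1)^{-3}\big).\tag{3}$$
Lemma 1 below gives $y_{i,j}\ge\epsilon_S$. Hence the largest of these numbers is $n(k):=n_{\ell,j}(k)$, which all agents know.

Epoch $k=1,2,\dots$ lasts $Kn(k)+\lceil e^k\rceil$ slots. Agent $j$ first brings its number of monitoring samples of each arm $i$ up to $n_{i,j}(k)$, and then pulls $\ell$. Let $\bar\mu^k_{i,j}$ be the mean of the first $n_{i,j}(k)$ monitoring samples, and let $\bar\mu^0_{i,j}=\hat\mu^S_{i,j}$. At the end of the epoch, agent $j$ tests that
$$|\bar\mu^k_{i,j}-\bar\mu^{\lfloor k/2\rfloor}_{i,j}|\le\beta_k+\beta_{\lfloor k/2\rfloor}\qquad\text{for all }i.\tag{4}$$

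## 4 Analysis

Both upper bounds rest on the following properties of the assigned rates.

**Lemma 1.** *All calls to* Sum *decode correctly. Suppose an attempt reaches the rate assignment, and for $i\ne\ell$ let $\hat\Delta_i=\frac1N\sum_j(\hat\mu^S_{\ell,j}-\hat\mu^S_{i,j})$. Then:*

*(a) $\dfrac{3\epsilon_{s(i)}}{4\rho}\le\hat\Delta_i\le\dfrac{5\epsilon_{s(i)-1}}{4\rho}$.*

*(b) $\frac1N\sum_jy_{i,j}=\hat\Delta_i$ and $|y_{i,j}-\hat\Delta_i|\le4\rho\hat\Delta_i$. Given the data of the stages, each $y_{i,j}$ has mean $\hat\Delta_i$.*

*(c) If $\ell\ne i^*$, then given everything before monitoring, all tests of the first $k$ epochs pass with probability at most $e^{-(1+\eta/4)k}$.*

### 4.1 Upper Bound

**Theorem 1 (Upper regret bound).** *Let $\eta\in(0,1]$. On every instance and for all $T\ge1$, SAM satisfies:*

*(i) for each agent $j$ and each arm $i\ne i^*$,*
$$\mathbb E\,\tau_{i,j}(T)\le(1+\eta)\frac{2\sigma^2\ln T}{N\Delta_i^2}+P,\qquad\text{so}\qquad \mathbb E R_j(T)\le(1+\eta)\sum_{i\ne i^*}\frac{2\sigma^2\ln T}{N\Delta_i}+KP;$$

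*(ii) for the group,*
$$\mathbb E R(T)\le(1+\eta)\sum_{i\ne i^*}\frac{2\sigma^2\ln T}{\Delta_i}+NKP.$$

*Here $P=c_\sigma\,(NK/(\eta\Delta_{\min}))^{c}$, where $c$ is absolute and $c_\sigma$ depends only on $\sigma$. In particular, SAM is $\eta$-optimal.*

**Proof Sketch of Theorem 1.** By Lemma 1(c), a wrong leader survives for a bounded expected time. By Lemma 1(b), $\mathbb E\,y_{i,j}^{-2}=(1+O(\rho^2))\hat\Delta_i^{-2}$. At most $1+\ln T$ epochs begin by time $T$. The full proof is in Appendix B.3.

**Theorem 2 (Upper communication cost).** *SAM is self-describing. With $\Lambda_i=\log\frac1{\eta\Delta_i}$ and an absolute implied constant,*
$$\mathbb E\,C(\infty)\le(N-1)\sum_{i\ne i^*}\Big(\Lambda_i+O\big(h+\sqrt{h\Lambda_i}\big)\Big),\qquad h\le4+\log D.$$

**Proof Sketch of Theorem 2.** The precision gained in successive stages telescopes, and arm $i$ is active for only $O(1+\sqrt{\Lambda_i/h})$ stages. Failed attempts add $O(1)$ expected bits. The full proof is in Appendix B.4.

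### 4.2 Lower Communication Bound

Fix $\theta_2,\dots,\theta_K\in(0,1/32]$. For a given algorithm, let $C^\star$ be the supremum of $\limsup_T\mathbb E\,C(T)$ over Gaussian instances with $i^*=1$ and $\Delta_i\in[\theta_i,2\theta_i]$.

**Theorem 3 (Communication lower bound).** *Let $\eta\in(0,1]$. Every self-describing $\eta$-optimal algorithm satisfies the following, even if it knows $T$. The implied constants are absolute.*

*(i) On every connected graph,*
$$C^\star+\log(1+C^\star)+2\ \ge\ \sum_{i\ge2}\Big((N-1)\log\frac1{\theta_i}+\frac N2\log\frac1\eta-18N\Big).$$

*(ii) On every connected graph,*
$$C^\star+N\log(1+C^\star)\ \ge\ (N-1)(K-1)\log\frac1\eta-O(NK\log N).$$

*(iii) On every tree,*
$$C^\star+N\log(1+C^\star)\ \ge\ (N-1)\sum_{i\ge2}\log\frac1{\eta\theta_i}-O(NK\log N).$$

*Part (i), without the term in $\eta$, holds for every self-describing algorithm that has regret $O(\ln T)$ on each Gaussian instance.*

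**Proof Sketch of Theorem 3.** Local inputs that are compatible with the same transcript can be combined into a hybrid instance. The exploration counts must satisfy the Lai–Robbins constraint on every such hybrid. This forces the transcript to locate the local gaps to within $O(\sqrt\eta\,\theta_i)$ on average. Each agent must also learn the global gap to comparable precision, which accounts for the return traffic. The full proof is in Appendix C.

**Remark 1.** Fix the graph and $K$. By Theorems 2 and 3, the least possible $C^\star$ is $(1+o(1))(N-1)\sum_i\log\frac1{\eta\theta_i}$ in three regimes:

- on every graph, as the gaps tend to zero with $\eta$ fixed;
- on every graph, as $\eta\to0$ with the gaps fixed;
- on trees, in every joint limit.

In joint limits on other graphs, adding two thirds of (i) to one third of (ii) shows that SAM is within a factor $3/2+o(1)$ of optimal.

**Remark 2.** Condition (1) is imposed on each arm. Suppose instead that only the total group regret is within a factor $1+\eta$ of its benchmark. Then Theorem 3 holds with $\eta$ replaced by $\eta'=2\eta(\max_i\theta_i)\sum_i\theta_i^{-1}$, provided $\eta'\le1$ (Appendix C.2).

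**Corollary 1 (The exact constant).** *For every $B(T)\to\infty$, some self-describing algorithm that knows $T$ is $0$-optimal and satisfies $\mathbb E\,C(T)\le B(T)$ for all large $T$ on each instance. Conversely, every self-describing $0$-optimal algorithm has $\sup_T\mathbb E\,C(T)=\infty$ on some Gaussian instance.*

## 5 Conclusion

Near-optimal regret in heterogeneous FMAB costs about $\log\frac1{\eta\Delta_i}$ bits per suboptimal arm and per link of a spanning tree, regardless of the horizon. We have not determined the sharp constant in joint limits on graphs with cycles, or the optimal lower-order dependence on the graph. The additive regret term $P$ has not been optimized.

## A Appendix / Preliminaries

The geometric distribution maximizes entropy on the nonnegative integers for a given mean. So such a variable with mean $t$ has entropy at most $\log(1+t)+2$. This gives the first two facts below. The third is standard.

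**(E1)** A random binary string satisfies $H(W)\le\mathbb E|W|+\log(1+\mathbb E|W|)+2$. To see this, condition on its length.

**(E2)** Let each coordinate of $Y=(Y_1,\dots,Y_m)$ lie in a fixed translate of $\lambda\mathbb Z$. Let $Y'$ be a conditionally independent copy of $Y$ given $V$. If $\mathbb E\sum_b|Y_b-Y_b'|\le m\lambda t$, then
$$H(Y\mid V)\le m(\log(1+t)+3).$$
Indeed, $H(Y\mid V)=H(Y-Y'\mid V,Y')\le\sum_bH(Y_b-Y_b')$. Now use one bit for each sign and apply Jensen's inequality.

**(E3)** Mutual information is lower semicontinuous under weak convergence of the joint law. So is the entropy of a discrete variable.

## B Appendix / Proofs of the upper bounds

Implied constants in bounds on pulls and slots may depend on $\sigma$. Those in bounds on bits are absolute.

### B.1 Proof of Lemma 1

Since $h\ge3$, we have $\alpha_{r+1}\le\alpha_r/8$. If the tests up to stage $s$ pass, the triangle inequality gives
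$$|\hat\mu^r_{i,j}-\hat\mu^s_{i,j}|\le2\alpha_r\qquad(1\le r\le s).\tag{5}$$
Along the chain $k,\lfloor k/2\rfloor,\dots,0$, the number $\lceil\log(k+1)\rceil$ drops by one at each step. If the tests up to epoch $k$ pass, we therefore have
$$|\bar\mu^k_{i,j}-\hat\mu^S_{i,j}|\le\alpha_S\Big(1+2\sum_{d\ge2}d^{-2}\Big)\le3\alpha_S.\tag{6}$$

**Decoding.** We argue by induction on the stage. After stage $s$, the parent of $v$ knows $\sum_{j\in\mathcal T_v}(\hat\mu^s_{i,j}-\hat\mu^s_{i',j})$ to within $N_v\epsilon_s$, for all $i,i'\in\mathcal S_s$. Before stage 1, the prediction $0$ has error at most $N_v=N_v\epsilon_0$, by clipping.

By (5), the prediction for $\epsilon_sQ_v$ in stage $s$ has error at most
$$N_v(\epsilon_{s-1}+4\alpha_{s-1}+\epsilon_s/2)\le2N_v\epsilon_{s-1}=2^{hs+1}N_v\epsilon_s.$$
In the rate assignment, both $i$ and $\ell$ belong to $\mathcal S_{s(i)}$. The error is thus at most $N_v(\epsilon+4\rho\epsilon+\epsilon)\le3N_v\epsilon$. So every call decodes correctly.

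**Part (a).** Write $\hat\mu^s_i=\frac1N\sum_j\hat\mu^s_{i,j}$. If the tests up to stage $s$ pass, then for $r\le s$ and $i,i'\in\mathcal S_r$,
$$\big|(\tilde\mu^r_i-\tilde\mu^r_{i'})-(\hat\mu^s_i-\hat\mu^s_{i'})\big|\le\epsilon_r+4\alpha_r\le2\epsilon_r.\tag{7}$$
Since $1/\rho\ge32$, a maximizer of $\hat\mu^s$ is not retired in stages $1,\dots,s$. In particular, $\ell$ maximizes $\hat\mu^S$.

Arm $i$ was retired in stage $s(i)$, so (7) gives $\hat\Delta_i\ge(1/\rho-2)\epsilon_{s(i)}$. If $s(i)\ge2$, it survived the previous stage, so $\hat\Delta_i\le(1/\rho+2)\epsilon_{s(i)-1}$. If $s(i)=1$, the same bound follows from $\hat\Delta_i\le1$. This proves (a).

It also gives $0<g<2^{hs(i)+1}/\rho$, because $|g-\hat\Delta_i/\epsilon|\le2$. So $g$ fits in the allotted bits.

**Part (b).** Since $\sum_j(g+\chi_j)=\sum_jq_j$, the average of (2) is $\hat\Delta_i$. Each splitting of tokens preserves the expected number of tokens per agent. Hence, given the rounding, $g+\chi_j$ has mean $\frac1N\sum_{j'}q_{j'}$. The rounding is unbiased, so $\mathbb E\,y_{i,j}=\hat\Delta_i$.

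All the $y_{i,j}$, and hence their average, lie in $[\epsilon(g-1),\epsilon(g+2)]$. By (a), $|y_{i,j}-\hat\Delta_i|\le3\epsilon\le4\rho\hat\Delta_i$.

**Part (c).** Part (a) gives, for every $i\neq\ell$,
$$6\alpha_S\le8\rho^2\hat\Delta_i,\qquad\epsilon_S^2\le2\rho^2\hat\Delta_i^2.\tag{8}$$
Take $i=i^*\ne\ell$ and let $G=\frac1N\sum_j(\bar\mu^k_{\ell,j}-\bar\mu^k_{i,j})$, with the monitoring rewards drawn in advance. If the first $k$ epochs pass, then (6) and (8) give $G\ge(1-8\rho^2)\hat\Delta_i$.

Given everything before monitoring, the sample sizes are fixed and $G$ has negative mean. It is sub-Gaussian with variance proxy
$$\frac{\sigma^2}{N^2}\sum_j\Big(\frac1{n_{i,j}(k)}+\frac1{n_{\ell,j}(k)}\Big)\le\frac1{2\kappa k}\Big(\frac1N\sum_jy_{i,j}^2+\epsilon_S^2\Big)\le\frac{(1+18\rho^2)\hat\Delta_i^2}{2\kappa k}.$$
The last step uses (8) and the bound $\frac1N\sum_jy_{i,j}^2\le(1+16\rho^2)\hat\Delta_i^2$, which follows from (b). The probability in question is therefore at most
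$$\exp\Big(-\kappa k\frac{(1-8\rho^2)^2}{1+18\rho^2}\Big)\le e^{-\kappa(1-34\rho^2)k}\le e^{-(1+\eta/4)k}.\qquad\square$$

### B.2 Length and failure of an attempt

Let $F_{s,k}$ be the event that an attempt has $S=s$ and ends with an alarm in epoch $k$. The value $k=0$ denotes an alarm at the test of stage $s$. Let $p$ be the probability that an attempt ever ends.

**Lemma 2.**

*(a) $S$ is almost surely finite, and $\mathbb E M_S^5=(NK/(\eta\Delta_{\min}))^{O(1)}$.*

*(b) $\mathbb P(F_{s,k})\le9M_s^{-8}(k+1)^{-3}$, and $p\le\rho^2$.*

*(c) Let $\mathcal V$ be the event that the rate assignment is reached and $|\hat\mu^S_{i,j}-\mu_{i,j}|\le3\alpha_S$ for all $i,j$. Almost surely, an attempt that never ends satisfies $\mathcal V$. On $\mathcal V$, we have $\ell=i^*$ and $\Delta_i\le(1+8\rho^2)\hat\Delta_i$ for $i\ne\ell$.*

*Proof.* (a) Draw the rewards of every stage in advance. Let $A_s$ be the event that some estimate of stage $s$ has error above $\alpha_s$, so that $\mathbb P(A_s)\le\delta_s$. Let $s^*$ be the least $s\ge1$ with $\epsilon_s\le\rho\Delta_{\min}/2$.

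Suppose a stage $s\ge s^*$ passes its test and $A_s$ does not occur. Then $i^*$ maximizes $\hat\mu^s$, so it is still active. By (7), every other active arm has
$$\tilde\mu^s_{i^*}-\tilde\mu^s_i\ge\Delta_{\min}-2\alpha_s-2\epsilon_s\ge\epsilon_s/\rho$$
and is retired. Thus $\mathbb P(S>s)\le\delta_s$ for $s\ge s^*$, and
$$\mathbb EM_S^5\le M_{s^*}^5+\sum_{s\ge s^*}M_{s+1}^{-3}\le M_{s^*}^5+1.$$
We have $\epsilon_1\ge1/(16N)$, and $\epsilon_{s+1}\ge\epsilon_s^3$ for $s\ge1$. So $\epsilon_{s^*}\ge\min\{1/(16N),(\rho\Delta_{\min}/2)^3\}$, which proves (a).

(b) The event $F_{1,0}$ is empty. For $s\ge2$, $F_{s,0}\subseteq A_{s-1}\cup A_s$, which has probability at most $2M_s^{-8}$.

For $k\ge1$, a failure of (4) requires an estimate $\bar\mu^{k'}_{i,j}$ with error above $\beta_{k'}$, for some $k'\in\{k,\lfloor k/2\rfloor\}$. Jointly with $S=s$, this has probability at most $\delta_s(k'+1)^{-3}$. For $k'=0$ this follows from the bound on $A_s$, and for $k'\geq1$ it follows from (3). Since $\lfloor k/2\rfloor+1\ge(k+1)/2$, the first claim holds. Summing over $s$ and $k$ gives $p\le20M_1^{-8}\le\rho^2$.

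(c) By (a), an attempt that never ends almost surely reaches monitoring. The strong law of large numbers gives $\bar\mu^k_{i,j}\to\mu_{i,j}$, so (6) yields $\mathcal V$. On $\mathcal V$, (8) gives $|\hat\Delta_i-(\mu_\ell-\mu_i)|\le8\rho^2\hat\Delta_i$. Both remaining claims follow. $\square$

### B.3 Proof of Theorem 1

The attempts are i.i.d., and the $a$-th one is started with probability $p^{a-1}$. So $\mathbb E\,\tau_{i,j}(T)$ is at most $1/(1-p)$ times the expected number of such pulls in the first $T$ slots of one attempt.

Since $\ln M_{s+1}\le3\ln M_s$, stage $s$ takes $O(M_s^3)$ slots. Similarly, $K$ times the second term of (3) is $O(M_S^3\sqrt k)$, and $Kn(k)=O(M_S^3k)$. We split the pulls into four classes.

**Before monitoring.** There are $O(M_S^3)$ such slots.

**Monitoring with $\ell\ne i^*$.** Epoch $k$ and its window take $O(M_S^3e^k)$ slots. By Lemma 1(c), the conditional expected duration is at most
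$$O(M_S^3)\sum_{k\ge1}e^ke^{-(1+\eta/4)(k-1)}=O(M_S^3/\eta)=O(M_S^5).$$

**Monitoring with $\ell=i^*$, in an attempt that ends.** By Lemma 2(b), the expected number of pulls of $i$ is at most $\sum_{s,k}\mathbb P(F_{s,k})\,O(M_s^3k)=O(1)$.

**Monitoring in an attempt that never ends.** At most $k_T=\lfloor1+\ln T\rfloor$ epochs begin within $T$ slots. By Lemma 2(c), the contribution is at most $\mathbb E[\mathbf 1_{\mathcal V}\,n_{i,j}(k_T)]$.

The event $\mathcal V$ is determined before the randomized rounding. For $|t|\le1/8$ we have $(1+t)^{-2}\le1-2t+5t^2$. Apply this with $t=y_{i,j}/\hat\Delta_i-1$. On $\mathcal V$, Lemmas 1(b) and 2(c) give
$$\mathbb E[y_{i,j}^{-2}\mid\text{stages}]\le\frac{1+80\rho^2}{\hat\Delta_i^2}\le\frac{(1+80\rho^2)(1+8\rho^2)^2}{\Delta_i^2}.$$
The accumulated factor satisfies
$$\frac{\kappa(1+80\rho^2)(1+8\rho^2)^2}{1-p}\le\kappa e^{98\rho^2}\le\Big(1+\frac\eta2\Big)\Big(1+\frac\eta9\Big)\le1+\frac{2\eta}3.$$

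Adding the four classes,
$$\mathbb E\,\tau_{i,j}(T)\le\Big(1+\frac{2\eta}3\Big)\frac{2\sigma^2k_T}{N\Delta_i^2}+O\big(\sqrt{k_T}\;\mathbb EM_S^5\big).$$
By the AM–GM inequality, the last term is at most $\frac\eta3\cdot\frac{2\sigma^2k_T}N+O(N(\mathbb EM_S^5)^2/\eta)$. Now use $\Delta_i\le1$, $k_T\le1+\ln T$ and Lemma 2(a). The regret bounds follow by summation. $\square$

### B.4 Proof of Theorem 2

**SAM is self-describing.** Fix a set $F$ of directed links and read its concatenated messages from left to right. Links outside the tree are silent. The flag bit distinguishes alarms from regular messages.

Regular messages visit the links of $F$ in a fixed order. Their slots and lengths depend only on the start of the attempt and the active sets. These sets appear on every directed tree link by the time they are needed, either as announcements or as repetitions.

An alarm crosses every directed tree link. Its header determines its link, its slot and the start of the next attempt. So the whole transcript on $F$ can be decoded.

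**Attempts that end.** On $F_{s,k}$, the regular messages use $O(NK\log M_s)$ bits and the alarms use $O(N\log(Ns(k+1)))$ bits. The total is $O(M_s^2(k+1))$. By Lemma 2(b), all such attempts together cost
$$\frac1{1-p}\sum_{s,k}O\big(M_s^{-6}(k+1)^{-2}\big)=O(1)$$
bits in expectation.

**The attempt that never ends.** In stage $s$, flags, announcements and repetitions take $2|\mathcal S_s|+2\le6(|\mathcal S_s|-1)$ bits per tree edge. So the stage costs at most $(N-1)(|\mathcal S_s|-1)(hs+h+7)$ bits. Charge this equally to the arms of $\mathcal S_s\setminus\{\ell\}$.

Since $\sum_{r\le s}hr=\log(1/\epsilon_s)$, the charge to arm $i$, including its rate assignment, is at most $N-1$ times
$$\log\frac1{\epsilon_{s(i)}}+\log\frac1\rho+O(hs(i))=\log\frac1{\rho\,\epsilon_{s(i)-1}}+O(hs(i)).$$

Lemmas 1(a) and 2(c) give $\ell=i^*$ and $\epsilon_{s(i)-1}\ge\rho\Delta_i/2$ almost surely. The main term is therefore at most $\log\frac2{\rho^2\Delta_i}=\Lambda_i+11$. The same inequality gives $hs(i)(s(i)-1)/2\le\Lambda_i+6$, so $hs(i)=O(h+\sqrt{h\Lambda_i})$. $\square$

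## C Appendix / Proofs of the lower bounds

Throughout, the algorithm is self-describing and has regret $O(\ln T)$ on every Gaussian instance with a unique best arm.

### C.1 Hybrid instances

We use priors of the following form. Let $\xi_{i,j}\in[\theta_i,2\theta_i]$ for $1\le j\le N$, and $U_{i,j}\in[0,1/8]$ for $1\le j<N$, be independent and finitely supported. Put $U_{i,0}=U_{i,N}=0$ and
$$X_{i,j}=\xi_{i,j}+U_{i,j}-U_{i,j-1},\qquad\mu_{1,j}=\tfrac12,\qquad\mu_{i,j}=\tfrac12-X_{i,j}\quad(i\ge2).$$
All means lie in $[5/16,5/8]$. The gap $\Delta_i=\frac1N\sum_j\xi_{i,j}$ lies in $[\theta_i,2\theta_i]$.

Partition the agents into blocks $V_1,\dots,V_m$, with $m=2$ or $m=N$. Let $W_T$ be the concatenation of the messages between different blocks, and let $Z^T_{i,j}=\tau_{i,j}(T)/\ln T$ for $i\ge2$.

Suppose $\bar c=\liminf_T\mathbb E|W_T|$ is finite, where the expectation includes the prior. Along a subsequence attaining this limit, the laws of $(U,\xi,W_T,Z^T)$ are tight by Markov's inequality. Pass to a further subsequence with weak limit $(U,\xi,W,Z)$. Then $\mathbb E|W|\le\bar c$. All limits in $T$ below are along this subsequence.

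We use the rectangle property in the following form. Fix a transcript $\pi$ between blocks. Run each block in isolation on its own rewards and coins, feeding it the incoming messages listed in $\pi$. By induction on time, the real transcript equals $\pi$ exactly when every isolated block produces the outgoing messages listed in $\pi$. In that case the runs coincide.

Consequently, given $(U,W_T)$, the restrictions of $(X,Z^T)$ to different blocks are independent. Since $(U,W)$ is discrete, the same holds for $(X,Z)$ given $(U,W)$.

Call $(x,z)$ a *hybrid* if there is a string $w$ with $\mathbb P(W=w)>0$ such that the following holds for every block. The restriction of $(x,z)$ to the block lies in the support of the corresponding restriction of $(X,Z)$, given $W=w$.

**Lemma 3.** *For every hybrid $(x,z)$ and every $i\ge2$, we have $\sum_jx_{i,j}>0$. Moreover,*
$$\sum_jz_{i,j}d_j^2\ge2\sigma^2\quad\text{for all }d\in[0,\tfrac14]^N\text{ with }\sum_jd_j\ge\sum_jx_{i,j}.$$

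*Proof.* Fix $\varepsilon>0$, and let $\pi_T$ be the transcript decoded from $w$. Run block $b$ in isolation against $\pi_T$, with the means given by $x$. Let $p_{T,b}$ be the probability that it reproduces $\pi_T$ and has $Z^T<z+\varepsilon$ in all its coordinates. The support condition and the portmanteau theorem give $\liminf_Tp_{T,b}>0$.

Let $E_T$ be the event that $Z^T\le z+\varepsilon$ in every coordinate. On the instance $\mu$ defined by $x$, the rectangle property gives $\mathbb P_\mu(E_T)\ge\prod_bp_{T,b}\ge c_0>0$ for large $T$.

Suppose that raising the means of arm $i$ by $d\in[0,3/8]^N$ gives an instance $\mu'$ in which $i$ is the unique best arm. The event $E_T$ depends on arm $i$ only through its first $t_j=\lfloor(z_{i,j}+\varepsilon)\ln T\rfloor$ rewards at each agent $j$. Under $\mu$, the log-likelihood ratio of these rewards is Gaussian, with mean $L=\sum_jt_jd_j^2/(2\sigma^2)$ and variance $2L=O(\ln T)$. By Chebyshev's inequality, it exceeds $L+\varepsilon\ln T$ with probability $o(1)$. Hence, for large $T$,
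$$\mathbb P_{\mu'}(E_T)\ge\tfrac12c_0\,e^{-L}T^{-\varepsilon}.$$
On $E_T$, each agent pulls arm 1 at least $T-O(\ln T)$ times. The regret guarantee under $\mu'$ therefore gives $\mathbb P_{\mu'}(E_T)=O(\ln T/T)$. Comparing exponents and letting $\varepsilon\to0$ yields $\sum_jz_{i,j}d_j^2\ge2\sigma^2$.

If some $\sum_jx_{i,j}\le0$, choose $i$ minimizing this sum. An arbitrarily small constant shift $d>0$ makes $i$ uniquely best, which contradicts the inequality just proved. This gives the first claim. For the second, apply the inequality to $d+\varepsilon'\mathbf 1$ and let $\varepsilon'\to0$. $\square$

### C.2 What the transcript must reveal

Fix an arm $i\ge2$ and drop it from the notation. Let $X(b)=\sum_{j\in V_b}X_j$, and define
$$u_j=\frac{NZ_j\Delta^2}{2\sigma^2},\qquad\bar u=\frac1N\sum_ju_j.$$

**Lemma 4.** *If the algorithm is $\eta$-optimal with $0\le\eta\le1$, then $\frac1N\sum_j\mathbb E|u_j-1|\le\sqrt{3\eta}$.*

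*Proof.* Almost surely $(X,Z)$ is itself a hybrid. Let $a_j=2/(1+u_j)$, with average $\bar a$. We claim that
$$\frac1N\sum_ju_ja_j^2\ge2\bar a-1.$$
This is trivial if $\bar a\le1/2$. Otherwise $d_j=\Delta a_j/\bar a\le4\Delta\le1/4$, and Lemma 3 bounds the left side below by $\bar a^2\ge2\bar a-1$.

For $a=2/(1+u)$, direct calculation gives
$$u-1-(ua^2-2a+1)=\frac{(u-1)^2(u+2)}{(1+u)^2}\ge\frac{(u-1)^2}{1+u}.$$
Averaging over $j$ and using the claim,
$$\bar u-1\ge\frac1N\sum_j\frac{(u_j-1)^2}{1+u_j}.\tag{9}$$
By (1) and Fatou's lemma, $\mathbb E\bar u\le1+\eta$. The Cauchy–Schwarz inequality now gives $\frac1N\sum_j\mathbb E|u_j-1|\le\sqrt{\eta(2+\eta)}\le\sqrt{3\eta}$. $\square$

This is the only use of the constant in (1). Under the weaker hypothesis of Remark 2, Fatou's lemma gives $\mathbb E\sum_i(\bar u_i-1)/\Delta_i\le\eta\sum_i\theta_i^{-1}$. Each summand on the left is nonnegative by (9). So $\mathbb E\bar u_i\le1+\eta'$, which proves that remark.

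We also need an elementary inequality. For $v\ge0$ and $\Delta,\Delta'\in[\theta,2\theta]$,
$$|\Delta-\Delta'|\le2\theta\big(|v\Delta^2-1|+|v\Delta'^2-1|\big).\tag{10}$$
To prove it, assume $\Delta'\le\Delta$ and let $t=(\Delta'/\Delta)^2$. The bracket is at least $t|v\Delta^2-1|+|tv\Delta^2-1|\ge1-t\ge1-\Delta'/\Delta$.

**Lemma 5.**

*(a) If $X'$ is a conditionally independent copy of $X$ given $W$, then $\sum_b|X(b)-X'(b)|\le4N\theta$ almost surely.*

*(b) If the algorithm is $\eta$-optimal with $0\le\eta\le1$, and the copy is taken given $(U,W)$, then*
$$\mathbb E\sum_b|X(b)-X'(b)|\le49\,\theta\sqrt\eta\,N^2/m.$$

*Proof.* In both cases, copy $Z$ together with $X$. Form a hybrid by taking, in each block, the copy with the smaller value of $X(b)$. Its gap $\Delta^-$ satisfies
$$\frac1N\sum_b|X(b)-X'(b)|=\Delta+\Delta'-2\Delta^-.\tag{11}$$
Lemma 3 gives $\Delta^->0$, which proves (a).

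For (b), let $\zeta=\frac1N\sum_j(|u_j-1|+|u_j'-1|)$. The counts $z_j$ of this hybrid satisfy
$$\frac1{2\sigma^2}\sum_jz_j\le\frac{1+\zeta}{\min(\Delta,\Delta')^2}.$$
Apply Lemma 3 with $d_j=\Delta^-$ for all $j$. This gives
$$\Delta^-\ge\frac{\min(\Delta,\Delta')}{\sqrt{1+\zeta}}\ge\min(\Delta,\Delta')\Big(1-\frac\zeta2\Big).$$
So (11) is at most $|\Delta-\Delta'|+2\theta\zeta$. By Lemma 4, $\mathbb E\zeta\le2\sqrt{3\eta}$.

It remains to bound $\mathbb E|\Delta-\Delta'|$. Let $A$ be a union of $\lfloor m/2\rfloor$ blocks, so that $|A|,|A^c|\ge m/3$. Let $(X'',Z'')$ agree with $(X,Z)$ on $A$ and with $(X',Z')$ on $A^c$. The blocks are independent given $(U,W)$, so $(X'',Z'')$ has the same law as $(X,Z)$.

For $j\in A$ we have $Z_j''=Z_j$, and (10) gives $|\Delta-\Delta''|\le2\theta(|u_j-1|+|u_j''-1|)$. Average over $j\in A$ and use Lemma 4:
$$\mathbb E|\Delta-\Delta''|\le4\theta\sqrt{3\eta}\,\frac N{|A|}\le12\theta\sqrt{3\eta}\,\frac Nm.$$
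The same argument on $A^c$ bounds $\mathbb E|\Delta'-\Delta''|$. Hence the expectation of (11) is at most $28\sqrt3\,\theta\sqrt\eta\,N/m\le49\,\theta\sqrt\eta\,N/m$. $\square$

### C.3 Proof of Theorem 3, parts (i) and (iii)

Assume $C^\star<\infty$. Choose the prior as follows:

- $U_{i,j}$ is uniform on $\theta_i\mathbb Z\cap[0,1/8]$, which has at least $1/(8\theta_i)$ points.
- $\xi_{i,j}$ is uniform on $(\theta_i+\theta_i\sqrt\eta\,\mathbb Z)\cap[\theta_i,2\theta_i]$, which has at least $1/\sqrt\eta$ points.

By the chain rule, $H(W)\ge I(W;U)+I(W;\xi\mid U)$. We bound the two terms separately.

**Information about $U$.** Let $Y_{i,b}=\sum_{j\in V_b}(U_{i,j}-U_{i,j-1})\in\theta_i\mathbb Z$. For $m=N$, the vector $Y_i$ determines all $U_{i,j}$. For $m=2$, some $U_{i,j}$ has a nonzero coefficient in $Y_{i,1}$. In both cases $H(Y_i)\ge(m-1)\log\frac1{8\theta_i}$.

For copies given $W$, Lemma 5(a) and $|\xi_{i,j}-\xi'_{i,j}|\le\theta_i$ yield $\sum_b|Y_{i,b}-Y'_{i,b}|\le5N\theta_i$. The arms are independent under the prior, so (E2) gives
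$$I(W;U)\ge\sum_i\Big((m-1)\log\frac1{8\theta_i}-m\log\frac{6N}m-3m\Big).\tag{12}$$

**Information about $\xi$.** The block sums $\sum_{j\in V_b}\xi_{i,j}$ are independent of each other and of $U$. Each has entropy at least $\frac12\log\frac1\eta$. For copies given $(U,W)$, their differences are those of the sums $X(b)$. Lemma 5(b) and (E2), with $\lambda=\theta_i\sqrt\eta$, give
$$I(W;\xi\mid U)\ge(K-1)\,m\Big(\frac12\log\frac1\eta-\log\frac{50N^2}{m^2}-3\Big).\tag{13}$$

Add (12) and (13), and apply (E1). Since $\log300+9<18$,
$$\bar c+\log(1+\bar c)+2\ge\sum_i\Big((m-1)\log\frac1{\theta_i}+\frac m2\log\frac1\eta-18m-3m\log\frac Nm\Big).\tag{14}$$
The prior is finite, so $\bar c\le C^\star$. Taking $m=N$ proves (i). Inequality (12) used only logarithmic regret, which proves the last sentence of the theorem.

On a tree, each edge is the only link between two blocks. Apply (14) with $m=2$ to each of the $N-1$ edges, always with the same prior. The corresponding values of $\bar c$ sum to at most $C^\star$. Adding the inequalities proves (iii). $\square$

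### C.4 Proof of Theorem 3, part (ii)

Take $m=N$, $U=0$, and $\xi$ as in Appendix C.3. Write $\boldsymbol\Delta=(\Delta_2,\dots,\Delta_K)$. Let $\omega_j$ consist of the means, reward table and coins of agent $j$. The $\omega_j$ are independent.

Fix a large $T$ and list all pairs (slot, directed link) chronologically. Let $\Pi_t$ be the possibly empty message of the $t$-th pair, with sender $a_t$ and receiver $b_t$. Let $\Pi$ be the whole list, and let $\Pi^{(j)}$ be the part received by agent $j$.

The message $\Pi_t$ is a function of $\omega_{a_t}$ and $\Pi_{<t}$. Hence the $\omega_j$ remain independent given $\Pi_{<t}$. In particular, $\Pi_t$ is independent of $\omega_j$ given $\Pi_{<t}$ whenever $j\ne a_t$. Define
$$J_t=I(\Pi_t;\boldsymbol\Delta\mid\Pi_{<t}),\qquad J_{t,j}=I(\Pi_t;\boldsymbol\Delta\mid\Pi_{<t},\omega_j).$$
For $j\ne a_t$, that independence gives $J_{t,j}=I(\Pi_t;\boldsymbol\Delta,\omega_j\mid\Pi_{<t})\ge J_t$. Applying this to the $N-2$ agents other than $a_t$ and $b_t$,
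$$J_{t,b_t}\le\sum_jJ_{t,j}-(N-2)J_t.\tag{15}$$

Next, by the chain rule and because conditioning reduces entropy,
$$\begin{aligned}H(\Pi^{(j)})&\ge I(\Pi^{(j)};\boldsymbol\Delta\mid\omega_j)+\sum_{t:b_t=j}H(\Pi_t\mid\Pi_{<t},\omega_j,\boldsymbol\Delta)\\&=I(\Pi^{(j)};\boldsymbol\Delta\mid\omega_j)+\sum_{t:b_t=j}\big(H(\Pi_t\mid\Pi_{<t})-J_{t,j}\big).\end{aligned}$$
Sum over $j$ and insert (15). Since $\sum_tJ_{t,j}=I(\Pi;\boldsymbol\Delta\mid\omega_j)\le H(\boldsymbol\Delta\mid\omega_j)$, we obtain
$$\sum_jH(\Pi^{(j)})\ge H(\Pi)+(N-2)\,I(\Pi;\boldsymbol\Delta)-\sum_jH(\boldsymbol\Delta\mid\omega_j,\Pi^{(j)}).$$

Bound the left side by (E1), using the self-describing property for the links into each agent. On the right, $W_T$ is a function of $\Pi$, and the vector $Z^T_{\cdot,j}$ is a function of $(\omega_j,\Pi^{(j)})$. Passing to the limit with (E3),
$$C^\star+N\log(1+C^\star)+2N\ge H(W)+(N-2)\,I(W;\boldsymbol\Delta)-\sum_jH(\boldsymbol\Delta\mid Z_{\cdot,j}).\tag{16}$$

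Each $\Delta_i$ lies on a grid of spacing $\theta_i\sqrt\eta/N$ and has entropy at least $\frac12\log\frac1\eta$. We bound the three terms of (16).

- By (13), $H(W)\ge N(K-1)(\frac12\log\frac1\eta-9)$.
- For copies given $W$, Lemma 5(b) gives $\mathbb E|\Delta_i-\Delta_i'|\le49\theta_i\sqrt\eta$. By (E2), $I(W;\boldsymbol\Delta)\ge(K-1)(\frac12\log\frac1\eta-\log(50N)-3)$.
- For copies given $Z_{\cdot,j}$, inequality (10) and Lemma 4 give $\mathbb E|\Delta_i-\Delta_i'|\le4\theta_iN\sqrt{3\eta}$. By (E2), $H(\boldsymbol\Delta\mid Z_{\cdot,j})\le(K-1)(\log(8N^2)+3)$.

The coefficient of $\log\frac1\eta$ in (16) is thus $(K-1)\frac{N+(N-2)}2=(N-1)(K-1)$. The remaining terms are $O(NK\log N)$. $\square$

### C.5 Proof of Corollary 1

For the first claim, run SAM with $\log(1/\eta_T)=\min\{\sqrt{B(T)},\sqrt{\ln\ln T}\}$ for large $T$. On each instance, $\eta_T\to0$ and $P=o(\ln T)$, so Theorem 1 gives $0$-optimality. Theorem 2 gives $\mathbb E\,C(T)=O(\sqrt{B(T)})$.

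For the converse, consider the instances with $\mu_{1,j}=\frac12$ and $\mu_{i,j}=\frac12-x_{i,j}$, where $x_{i,j}\in[\theta_i,2\theta_i]$. Suppose $\sup_T\mathbb E\,C(T)$ is finite on all of them. Then for some $B$, the measurable set of $x$ on which it is at most $B$ has positive Lebesgue measure.

By the Lebesgue density theorem, this set contains a scaled translate of the grid $\{1,\dots,n\}^{N(K-1)}$, for every $n$. Take $\xi$ uniform on that grid, with $U=0$ and $m=N$. Lemma 5(b) with $\eta=0$ shows that $W$ determines $\xi$. By (E1),
$$N(K-1)\log n\le H(W)\le B+\log(1+B)+2.$$
This is false for large $n$. $\square$
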